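# Calibrated spatial subsample bootstraps with nearly minimax coverage error for high-dimensional data with irregular spacing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how closely simultaneous confidence intervals can attain their nominal level when high-dimensional data are observed at irregular sites in a region of side $\lambda$ in $\mathbb R^d$. We calibrate a spatial subsample bootstrap by a recursion of delete-one-subsample corrections, and bound its coverage error for smooth functions of the mean. The assumptions are a constant mean, an upper bound on the local density of sites, and a mixingale-type bound on moments of all orders. Stationarity, a uniform design and a nondegenerate covariance are not required. The intervals use a vanishing Gaussian perturbation of their centres, which can be omitted for the mean when the data contain a sufficiently large Gaussian nugget. Under exponential mixing and subexponential tails, the error is $O(\exp(-\lambda^c))$ for some $c>0$, even when the logarithm of the dimension grows as a small power of $\lambda$. If the mixingale coefficients decay as $r^{-\gamma}$ with $\gamma>d/2$, and the dimension is polynomial in $\lambda$, a procedure that does not use $\gamma$ has error $\lambda^{d/2-\gamma}$ up to logarithmic factors. No procedure that is efficient under Gaussian white noise has a worst-case error of smaller order than $\lambda^{d/2-\gamma}$. The constants are large, and the results concern attainable accuracy rather than performance in small samples.

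**Key words and phrases:** Bootstrap calibration, coverage error, high-dimensional inference, irregularly spaced spatial data, minimax rate, Stein's method.

## 1. Introduction

Climate and environmental studies often record many variables at an irregular network of stations. Simultaneous confidence intervals for such data must account for an unknown spatial dependence, an uneven layout and a large dimension. Bootstrap methods can do so asymptotically, but their actual coverage may be far from the nominal level.

Lahiri and Zhu (2006) established block bootstrap validity for irregular designs in fixed dimension. Kurisu et al. (2024) brought the high-dimensional theory of Chernozhukov et al. (2013) to this setting through a spatially dependent wild bootstrap. Li and Zhang (2026), our starting point, apply independent multipliers to local subsample statistics. Their theory requires an asymptotically uniform design, and their error bound is never smaller than $n^{-1/12}$, where $n$ is the sample size. They leave high-dimensional nonlinear statistics open. They also point to higher-order features of the dependence as something the wild bootstrap misses, and their simulations show substantial undercoverage for skewed fields.

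Higher-order accuracy has been studied mainly outside the spatial setting. For independent, identically distributed data in fixed dimension, iterating the bootstrap gives any fixed polynomial order (Beran, 1987; Hall and Martin, 1988). For independent data in high dimensions, Koike (2026) obtains coverage error $n^{-1}$, and Das (2026) obtains $n^{-2}$ for two-sided maxima, both up to logarithms and under smoothness and spectral conditions. For stationary time series in fixed dimension, refinements are given by Götze and Künsch (1996), Jansson (2004), Lee and Lai (2008) and Jirak (2026). These results are of fixed polynomial order. To our knowledge, the best attainable coverage error for irregularly spaced data has not been identified.

We show that this error is governed by the dependence at distances comparable to the size of the region. Let $\psi(r)$ measure how well one observation can be predicted from those at distance at least $r$. Under the assumptions of Section 4, we construct intervals with coverage error at most
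$$
e^{-K}+K^J\lambda^{d/2}\,\psi(\lambda/K^{2J}).
$$
Here $J$ is a constant, and the tuning parameter $K$ may range from a logarithmic size to a small power of $\lambda$. Conversely, every procedure that is efficient under Gaussian white noise has worst-case error at least of order $\min\{1,\lambda^{d/2}\psi(\lambda)\}$. Skewness, heterogeneity and the noise in estimating the covariance thus contribute only the term $e^{-K}$.

The paper makes three contributions. First, it gives a nonasymptotic coverage bound for smooth nonlinear parameters, nonstationary fields and nonuniform designs. The bound is stretched-exponentially small under exponential mixing. The intervals are slightly randomized, except for the mean in the presence of a Gaussian nugget. Second, it determines the minimax coverage error of efficient procedures under polynomial decay, up to logarithms, and attains it without knowledge of the decay rate. Third, it introduces a calibration that needs no Edgeworth expansion and no estimate of any population cumulant.

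Section 2 describes the problem and Section 3 constructs the intervals. Section 4 states the coverage bounds. Section 5 discusses the subsample size and gives the lower bound, and Section 6 concludes. The proofs are in the Supplementary Material that follows.

**Notation.** For a vector or array, $\|\cdot\|$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries. Spatial distances are measured in $\|\cdot\|$, and cubes are half-open. A dot or colon denotes contraction of arrays. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 2. Problem description and sampling design

### 2.1 Problem description

We observe $\mathbf Y(\mathbf s_i)=\mu+\mathbf X(\mathbf s_i)\in\mathbb R^p$ for $i=1,\dots,n$, where $E\mathbf X(\mathbf s_i)=0$. The parameter of interest is $\theta=H(\mu)\in\mathbb R^q$ for a known smooth map $H$. Taking products of variables as coordinates of $\mathbf Y$ allows covariances, correlations and regression slopes. Fix $\alpha\in(0,1)$. The coverage error of a confidence region $\mathcal C$ is
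$$
\operatorname{err}(\mathcal C)=|P(\theta\in\mathcal C)-(1-\alpha)|.
$$

### 2.2 The sampling design

The sites are deterministic points of $[0,\lambda)^d$, with $\lambda\ge3$. The design enters only through
$$
\kappa=\frac{\lambda^d}{n}\max_{\mathbf z\in\mathbb Z^d}\#\{i:\mathbf s_i\in\mathbf z+[0,1)^d\}.
$$
Holes and persistent differences in sampling density are allowed. Random sites that are independent of the field are handled by conditioning. If they are i.i.d. with density $O(\lambda^{-d})$ and $n/\lambda^d$ is bounded below, Chernoff's inequality gives $P(\kappa>K)\le e^{-K}$ for all large $K\ge\log\lambda$.

## 3. Methodology

### 3.1 Design of separated subsample statistics

Let $K$ be an integer tuning parameter. The constants $\beta$ and $J$ are specified in Section 4. Put
$$
N=K^J,\quad M=N^d,\quad b=\lambda/N,\quad B=K^{\beta+2d+7},\quad\varepsilon=1/B .
$$

**Step 1 (Separated regions).** Divide $[0,\lambda)^d$ into $M$ cubes $\mathbf c_k+[0,b)^d$. The $k$th subsample consists of the sites in $\mathbf c_k+[0,b-b/N)^d$. Different subsamples are at distance at least $\lambda/N^2$. The remaining sites, a fraction at most $1/K$ under the conditions below, are discarded.

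**Step 2 (Local means).** Let $a_k$ be the proportion of the retained sites that lie in subsample $k$. Let $\bar{\mathbf Y}_k$ be their sample mean, and let $m=\sum_ka_k\bar{\mathbf Y}_k$. Empty subsamples have $a_k=0$.

**Step 3 (Subsample statistics).** Define
$$
y_k=M^{1/2}\lambda^{d/2}a_k(\bar{\mathbf Y}_k-m),\qquad Z_y=M^{-1/2}\sum_ke_ky_k,\qquad S(y)=M^{-1}\sum_ky_ky_k^\top,
$$
where the $e_k$ are independent standard normal multipliers. Thus $Z_y\sim N(0,S(y))$ given $y=(y_1,\dots,y_M)$.

Let $t=\lambda^{d/2}(m-\mu)$. We call $x=(t,y,m)$ the *data point*. Only $t$ is unobserved, and $\sum_ky_k=0$. In defining functions, we treat $t,y_1,\dots,y_M,m$ as free variables in $\mathbb R^p$.

### 3.2 The calibrated subsample bootstrap

Define
$$
U(t,m)=\lambda^{d/2}\{H(m)-H(m-\lambda^{-d/2}t)\},\qquad
\hat\sigma_l^2=\varepsilon^2+\nabla H_l(m)^\top S(y)\nabla H_l(m).
$$
At the data point, $U=\lambda^{d/2}\{H(m)-\theta\}$. With $\zeta\sim N(0,I_q)$ and $z\in[0,\infty)^q$, let
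$$
h_\sigma(t,z)=P(|t_l+\sigma\zeta_l|\le z_l\text{ for all }l),\qquad t\in\mathbb R^q .
$$
We consider two versions.

**(R) Randomized.** Put $h^*=h_\varepsilon$ and $\tau=0$.

**(N) Nonrandomized.** Here $H$ is the identity. Put $h^*=\sum_{i=0}^Kw_ih_{\sigma_i}$ and $\tau=1/K$. The $\sigma_i^2$ are the extremal points of the Chebyshev polynomial of degree $K$, transferred to $[\varepsilon^2,K^2\varepsilon^2]$. The $w_i$ are the Lagrange weights for extrapolating from these points to zero. They sum to one. Since they alternate in sign, $\sum|w_i|=\cosh\{K\log\frac{K+1}{K-1}\}\le5$.

For a function $F(x)$ and $u\in[0,1]$, define
$$
\mathcal P_uF(x)=E\,F(ut+\sqrt{1-u^2}\,Z_y,\,y,\,m),\qquad\Pi=\mathcal P_0 .
$$
The bootstrap expectation $\Pi F$ does not depend on $t$, so it is observable. Let
$$
F^\circ(c;x)=h^*(U(t,m),c\hat\sigma),\qquad\Gamma(c)=\Pi F^\circ(c;\cdot),\qquad\Gamma_0(c)=E\,h_\varepsilon(\nabla H(m)Z_y,c\hat\sigma).
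$$
The function $\Gamma_0$ is the multiplier bootstrap distribution function of the studentized maximum, after linearization and a slight smoothing. We calibrate on the decreasing open sets
$$
\mathcal Y_i=\Big\{y:\ \max_k\|y_k\|<(2-i/K)B,\ \ \inf_{\Sigma\succeq\tau^2I}\|S(y)-\Sigma\|<(2-i/K)M^{-1/4}\Big\},\qquad0\le i\le K .
$$
The second restriction is vacuous in version (R). Let $V=\{v:|v-(1-\alpha)|\le\alpha(1-\alpha)/4\}$.

**Lemma 1.** *Suppose that Assumption 2 and Condition (C) below hold. For $y\in\mathcal Y_0$, $m\in\mathbb R^p$ and $v\in V$, the equation $\Gamma(c)=v$ has exactly one solution $c=Q(v;y,m)$ with $(1-\alpha)/2\le\Gamma_0(c)\le1-\alpha/2$. The function $Q$ is smooth, and $|\Gamma_0(Q)-v|=O(1/K)$ uniformly.*

*Proof.* See Section B. □

Set $F(v;x)=F^\circ(Q(v;y,m);x)$. Then $\Pi F(v;\cdot)=v$, and this remains true when $v$ is a function of $(y,m)$.

Next put $\xi_k=y_k+M^{1/2}a_kt$ and $\tilde y_k=y_k/(1-a_k)$. Let $x^{k,u}$ be obtained from $x$ by the substitutions
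$$
t\mapsto t-uM^{-1/2}\tilde y_k,\quad y_k\mapsto(1-u)y_k,\quad y_l\mapsto y_l+ua_l\tilde y_k\ (l\ne k),\quad m\mapsto m-u\lambda^{-d/2}M^{-1/2}\tilde y_k,
$$
and write $x^{(k)}=x^{k,1}$. At the data point, $\xi_k=M^{1/2}\lambda^{d/2}a_k(\bar{\mathbf Y}_k-\mu)$. Also, $x^{(k)}$ results from replacing $\bar{\mathbf Y}_k$ by the weighted mean of the other subsamples. Hence $x^{(k)}$ is a function of the other subsamples alone.

For a smooth function $A$, define
$$
g_A=\int_0^1\mathcal P_u\nabla_tA\,du,\qquad
\mathcal RA(x)=M^{-1/2}\sum_k\xi_k\cdot\{g_A(x)-g_A(x^{(k)})\}-S(y):\nabla_tg_A(x).\tag{3.1}
$$
Starting from $v_0=1-\alpha$ and $A_0=F(v_0;\cdot)-v_0$, compute for $i=0,\dots,K-1$
$$
v_{i+1}=v_i-\Pi\mathcal RA_i,\qquad A_{i+1}=\mathcal RA_i+F(v_{i+1};\cdot)-F(v_i;\cdot).\tag{3.2}
$$
Each $v_i$ is a function of $(y,m)$ on $\mathcal Y_i$. Put $\hat c=Q(v_K;y,m)$ if $y\in\mathcal Y_K$, and $\hat c=\Gamma_0^{-1}(1-\alpha)$ otherwise. The confidence rectangles are
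$$
\mathcal C_{\mathrm R}=\prod_{l=1}^q\big[H_l(m)+\lambda^{-d/2}(\varepsilon\zeta_l\pm\hat c\,\hat\sigma_l)\big],\qquad
\mathcal C_{\mathrm N}=\prod_{l=1}^p\big[m_l\pm\lambda^{-d/2}\hat c\,\hat\sigma_l\big],
$$
where $\zeta$ is drawn independently of the data. Bootstrap expectations are treated as exact.

### 3.3 Connection to existing approaches

The statistic $Z_y$ is a version of the multiplier subsample bootstrap of Li and Zhang (2026). Our subsamples are separated rather than overlapping, and their weights $a_k$ reflect the design. Müller and Watson (2022) describe how nonuniform designs affect spatial standard errors.

Adjusting the nominal level goes back to Loh (1987) and Beran (1987), and adding a small smoothing noise is familiar for lattice data (Lahiri, 1993). The function $g_A$ is the gradient of the generator solution of Stein's equation (Götze, 1991). Barbour (1986) iterated Stein's equation to obtain expansions. Bolthausen (1982) and Comets and Janžura (1998) combined it with the deletion of neighbourhoods in random fields. Stopping a divergent recursion at a growing order to obtain an exponentially small remainder is borrowed from averaging theory (Neishtadt, 1984).

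The new step is to solve Stein's equation with the *random* bootstrap covariance and to keep the remainder as a statistic. That remainder can then be bootstrapped and removed in its turn.

## 4. Theoretical validity

### 4.1 Assumptions

For $r\ge0$, let $\mathcal F_i(r)$ be generated by the $\mathbf X(\mathbf s_l)$ with $\|\mathbf s_l-\mathbf s_i\|\ge r$. Define
$$
\psi(r)=\max_iE\,\big\|E\{\mathbf X(\mathbf s_i)\mid\mathcal F_i(r)\}\big\| .
$$
Let $\beta\ge0$ be fixed and let $D\ge1$.

**Assumption 1 (Condition on the field).** For all $i,j$, $r\ge0$ and $\nu\ge2$,
$$
\big\|E\{X_j(\mathbf s_i)\mid\mathcal F_i(r)\}\big\|_{L^\nu}\le D\nu^\beta(1+r)^{-d/2}.
$$

At $r=0$ this is a stretched-exponential tail condition. For $r>0$ it restricts only conditional means. A random volatility shared by the whole region is therefore allowed, and $S(y)$ need not converge.

**Assumption 2 (Condition on the parameter).** For all $l$, $r\ge1$ and $m\in\mathbb R^p$, $\|\nabla^rH_l(m)\|_1\le(Dr^\beta)^r$.

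The identity map satisfies this condition. So does an analytic function of a bounded number of coordinates, such as a correlation, with $\beta=2$ and suitable $D$. One first multiplies it by a Gevrey cutoff that equals one on a compact parameter set.

**Assumption 3 (Nugget; version (N) only).** The field is $\mathbf X(\mathbf s_i)=\mathbf X'(\mathbf s_i)+\tau_0\boldsymbol\eta_i$, where the $\boldsymbol\eta_i$ are i.i.d. $N(0,I_p)$ and independent of $\mathbf X'$, and $\tau_0^2\lambda^d/n\ge K^{-2}$.

The integer $J=J(d,\beta)$ and the constant $K_0=K_0(d,\beta,\alpha)$ are sufficiently large numbers supplied by the proofs.

**Condition (C).** $\ \max\{K_0,\kappa,D,\log(\lambda pq)\}\le K\le\lambda^{1/(2J)}$.

### 4.2 Main results

The main step is deterministic. It shows that the calibrated coverage function equals $1-\alpha$, plus a sum of nearly centred terms, plus a very small remainder.

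**Proposition 1.** *Under Assumption 2 and Condition (C), the recursion (3.2) is well defined in both versions, and $|v_K-(1-\alpha)|\le1/K$. There is a measurable $\mathbb R^p$-valued function $g^*$ with $\|g^*\|_1\le K^J$ such that*
$$
\Big|F(v_K;x)-(1-\alpha)-M^{-1/2}\sum_k\xi_k\cdot g^*(x^{(k)})\Big|\le K^{-K/2}
$$
*whenever $y\in\mathcal Y_K$, $\|t\|<B$ and $\sum_ky_k=0$.*

*Proof.* See Section C. □

**Theorem 1.** *Under Assumptions 1–2 and Condition (C),*
$$
\operatorname{err}(\mathcal C_{\mathrm R})\le e^{-K}+K^J\lambda^{d/2}\psi(\lambda/K^{2J}).\tag{4.1}
$$
*Moreover, $|\Gamma_0(\hat c)-(1-\alpha)|\le K^{-1/2}$ for every data set.*

**Theorem 2.** *Let $H$ be the identity. Under Assumptions 1 and 3 and Condition (C), both conclusions of Theorem 1 hold for the nonrandomized rectangle $\mathcal C_{\mathrm N}$.*

*Proofs.* See Section D. □

**Remark 1.** The second assertion shows that the accuracy is not obtained by widening the intervals. Their critical value is an ordinary multiplier bootstrap quantile at level $1-\alpha+o(1)$.

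The next two corollaries also hold for $\mathcal C_{\mathrm N}$ when $H$ is the identity and Assumption 3 holds.

**Corollary 1.** *Let Assumptions 1–2 hold with $\kappa,D,\log(pq)\le(\log\lambda)^\iota$ for a fixed $\iota\ge2$, and take $K=\lceil2(\log\lambda)^\iota\rceil$. If $\psi(r)\le Dr^{-\gamma}$ for $r\ge1$ and some $\gamma>d/2$, then, for large $\lambda$,*
$$
\operatorname{err}(\mathcal C_{\mathrm R})\le(\log\lambda)^{C_\gamma}\lambda^{d/2-\gamma},
$$
*where $C_\gamma$ depends only on $d,\beta,\iota,\gamma$. The rectangle does not depend on $\gamma$.*

**Corollary 2.** *Let the $X_j(\mathbf s_i)$ be uniformly subexponential, and let Assumption 2 hold with fixed constants and $\beta\ge1+d/2$. Suppose that the strong mixing coefficient between $\mathbf X(\mathbf s_i)$ and $\mathcal F_i(r)$ is at most $\lambda^{c_1}e^{-c_2r}$, for fixed $c_1,c_2>0$. Take $K=\lfloor\lambda^{1/(2J+2)}\rfloor$. If $\kappa+\log(pq)\le K/2$, then $\operatorname{err}(\mathcal C_{\mathrm R})\le2e^{-K}$ for large $\lambda$.*

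*Proofs.* See Section D. □

## 5. Choice of the optimal subsample size

The mean squared error of the subsample variance estimator is minimized at $b\asymp\lambda^{d/(d+2)}$ (Nordman and Lahiri, 2004; Li and Zhang, 2026). After calibration, the variability of this estimator affects coverage only through $e^{-K}$. Corollary 1 accordingly takes $b$ equal to $\lambda$ divided by a power of $\log\lambda$. We now show that this choice is nearly optimal.

Some efficiency requirement is needed. A rule that returns the whole space with probability $1-\alpha$, and the empty set otherwise, has no coverage error.

Let $\lambda$ be an integer, let the sites be $\{0,\dots,\lambda-1\}^d$, and let $H$ be the identity. Under $P_0$, let $\mu=0$ and let every coordinate of $\mathbf X(\mathbf s_i)$ equal $W_i$, where the $W_i$ are i.i.d. $N(0,1)$. Put $T=n^{-1/2}\sum W_i$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Call a sequence of possibly randomized regions *efficient* if
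$$
P_0\big(\mathbb 1\{0\in\mathcal C\}\ne\mathbb 1\{|T|\le z_\alpha\}\big)\to0 .
$$
For a positive nonincreasing function $\psi_0$, let $\mathscr P(\psi_0)$ consist of the laws that satisfy Assumption 1 with $D=2$ and $\beta=1/2$, and have $\psi\le\psi_0$ on $[1,\infty)$.

**Theorem 3.** *There is $c_\alpha>0$ such that, for any dimensions $p=p_\lambda$, every efficient sequence satisfies*
$$
\sup_{P\in\mathscr P(\psi_0)}\operatorname{err}(\mathcal C)\ge c_\alpha\min\{1,\lambda^{d/2}\psi_0(\lambda)\}
$$
*for large $\lambda$. Under Condition (C), the rectangles $\mathcal C_{\mathrm R}$ are efficient.*

*Proof.* See Section E. □

For $\psi_0(r)=r^{-\gamma}$ with $\gamma>d/2$ and polynomial $p$, the minimax coverage error of efficient procedures is therefore $\lambda^{d/2-\gamma}$, up to logarithmic factors. At $\gamma=d/2$ it does not tend to zero. The lower bound uses only two stationary Gaussian laws on a regular grid. Allowing non-Gaussian, nonstationary fields and irregular designs thus costs at most logarithmic factors.

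## 6. Concluding remarks

The calibration uses only that each subsample mean is almost unpredictable from the other subsamples. This is why neither stationarity nor convergence of the bootstrap covariance is needed.

Several limitations remain. The exponent $J$ has not been optimized, so Condition (C) requires very large regions, and evaluating (3.2) for large $K$ is expensive. We make no claim about small samples. Under exponential decay, the upper bound $\exp(-\lambda^c)$ does not match the lower bound in the power of $\lambda$. We have not treated nonsmooth parameters or fields with finitely many moments, and randomization is removed only under Assumption 3.

## Supplementary Material

Throughout, $C$ denotes a constant that depends only on $d$ and $\beta$, and never on $J$. We choose $J$ after these constants, and $K_0$ last. In particular, each factor $K^C$ that occurs may be assumed smaller than any prescribed positive power of $M$.

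### A. Moment bounds

A cube of side $r\ge1$ contains at most $(3r)^d\kappa n\lambda^{-d}$ sites. The discarded strips are covered by $dN^{2d-1}$ cubes of side $\lambda/N^2\ge1$. The discarded fraction is therefore at most $d3^d\kappa/N\le1/K$, and
$$
\max_ka_k\le K^2/M,\qquad\lambda^{-d/2}\le1/M.\tag{A.1}
$$
We use the inequality of Rio (2009): for martingale differences $d_l$ and $\nu\ge2$,
$$
\Big\|\sum d_l\Big\|_{L^\nu}^2\le(\nu-1)\sum\|d_l\|_{L^\nu}^2 .
$$
The next lemma uses a dyadic decomposition in the spirit of Peligrad et al. (2007).

**Lemma 2.** *Let $T_I=\lambda^dn^{-1}\sum_{i\in I}X_j(\mathbf s_i)$. Under Assumption 1, if the sites indexed by $I$ lie in a cube of side $r\ge1$, then*
$$
\|T_I\|_{L^\nu}\le C\kappa D\nu^\beta(\nu\log\lambda)^{d+1}r^{d/2}.
$$

*Proof.* Put $D_\nu=\kappa D\nu^\beta$. Let $\Theta<\infty$ be the supremum of $\|T_I\|_{L^\nu}/r^{d/2}$ over all such $I$ and $r$.

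First suppose that $I$ lies in $L'$ cubes of a grid of mesh $r\ge1$. Split the cubes into $2^d$ parity classes, within which they are at distance at least $r$. In each class, centre each cube sum at its conditional mean given the preceding cubes. That conditional mean has norm at most $CD_\nu r^{d/2}$. Rio's inequality gives
$$
\|T_I\|_{L^\nu}\le C(\sqrt{\nu L'}\,\Theta+L'D_\nu)r^{d/2}.\tag{A.2}
$$

Next let $I$ lie in a cube of side $r\ge1$, let $\mathcal G$ be generated by observations outside that cube, and let $L\ge2$ be an integer. We claim that
$$
\|E(T_I\mid\mathcal G)\|_{L^\nu}\le\Theta'r^{d/2},\qquad\Theta'=C(\sqrt{\nu/L}\,\Theta+L^{d/2}D_\nu).\tag{A.3}
$$
If $r<L$, use the bound $CD_\nu r^d$. Otherwise divide the cube into $L^d$ equal subcubes, and apply (A.2) to the at most $2dL^{d-1}$ subcubes on the boundary. The other sites are at distance at least $r/L$ from the outside, so they contribute at most $CD_\nu r^d(r/L)^{-d/2}$. This proves (A.3).

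Finally, we may take $r\le\lambda$ and enclose $I$ in a cube of side $2^e\le2r$. Order its dyadic subcubes of sides $2^h$, $0\le h\le e$, so that each ordering refines the next coarser one. For a subcube $\Delta$, let $T_\Delta$ be the part of $T_I$ in $\Delta$. Let $m_\Delta$ be its conditional mean given the observations in the preceding subcubes of the same size. The largest cube has $m_\Delta=0$, so
$$
T_I=\sum_{\operatorname{side}\Delta=1}(T_\Delta-m_\Delta)+\sum_{h=1}^e\ \sum_{\operatorname{side}\Delta=2^h}\Big(\sum_{\Delta'\text{ child of }\Delta}m_{\Delta'}-m_\Delta\Big).
$$
At each level the terms are martingale differences. By (A.3), their norms are at most $C\Theta'2^{hd/2}$. Hence $\Theta\le C\sqrt\nu\,(\log\lambda)\Theta'$. Taking $L$ to be a large multiple of $(\nu\log\lambda)^2$ absorbs the term in $\Theta$ on the right and proves the lemma. □

Take $\nu=K$. At the data point, every coordinate of $t$, $\xi_k$ and $y_k$ then has $L^K$ norm at most $B/K^2$.

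**Lemma 3.** *Let $\Omega=\{y\in\mathcal Y_K,\ \|t\|<B\}$. Under the assumptions of Theorem 1 or Theorem 2, $P(\Omega^c)\le e^{-4K}$.*

*Proof.* By Markov's inequality, some coordinate of $t$ or $y$ reaches $B$ in absolute value with probability at most $p(M+1)K^{-2K}\le e^{-5K}$. This settles version (R).

In version (N), Assumption 3 allows us to write $\xi_k=\xi_k'+\tau(Ma_k)^{1/2}\chi_k$, on an enlarged probability space if necessary. Here the $\chi_k$ are i.i.d. $N(0,I_p)$ and independent of $\xi'$. Consequently,
$$
t=t'+\tau\chi,\quad y_k=y_k'+\tau y_k^\circ,\qquad
\chi=\sum_ka_k^{1/2}\chi_k,\quad y_k^\circ=M^{1/2}(a_k^{1/2}\chi_k-a_k\chi),\tag{A.4}
$$
where $t'$ and $y'$ are functions of $\xi'$. Computing covariances shows that $\chi\sim N(0,I_p)$ is independent of $(\xi',y^\circ)$.

Since $S(y')+\tau^2I\succeq\tau^2I$, it suffices to bound $S(y^\circ)-I$ and $M^{-1}\sum_ky_k'y_k^{\circ\top}$. The entries of $\sum_ka_k(\chi_k\chi_k^\top-I)$ have $L^K$ norm at most $K^CM^{-1/2}$, by Rio's inequality and (A.1). So do the other terms of $S(y^\circ)-I$, because $\sum a_k^{3/2}\le KM^{-1/2}$.

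Given $\xi'$, the $(j,j')$ entry of the cross term is centred Gaussian with variance at most $M^{-1}\sum_ka_k(y'_{kj})^2$. Since $y'=y-\tau y^\circ$, it obeys the same $L^K$ bound. The second restriction in $\mathcal Y_K$ therefore fails with probability at most $p^2(K^CM^{-1/4})^K\le e^{-5K}$. □

### B. Derivative bounds and proof of Lemma 1

The following bound is of the type given by Anderson et al. (1998). We need explicit dependence on the order.

**Lemma 4.** *For $1\le r\le K^2$, the derivatives of $h_\sigma$ in $(t,z)$ satisfy $\|\nabla^rh_\sigma\|_1\le(Cr^2K/\sigma)^r$.*

*Proof.* Write $h_\sigma=\prod_l(1-\pi_l)$, where
$$
\pi_l=\bar\Phi((z_l+t_l)/\sigma)+\bar\Phi((z_l-t_l)/\sigma)\in[0,1].
$$
The Hermite formula gives $|\Phi^{(i)}(w)|\le(|w|+\sqrt i)^{i-1}\phi(w)$. For $i\le K^2$ and $w\le2\sqrt K$, this is at most $(CK)^i\bar\Phi(w)$, by Mills' inequality. For larger $w$ it is at most $(CK)^ie^{-K}\le(CK)^i/q$. Thus each derivative of $\pi_l$ of order $i$ is bounded by $(CK/\sigma)^i(\pi_l+1/q)$.

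Group the terms of $\nabla^rh_\sigma$ according to which differentiations act on the same factor, and whether each is in $t$ or $z$. There are at most $(2r)^r$ patterns. A pattern involving $j$ distinct factors contributes at most
$$
(CK/\sigma)^r\Big(1+\sum\pi_l\Big)^je^{j-\sum\pi_l}\le e\,j^j(CK/\sigma)^r .\qquad\square
$$

We group the variables as $t,y_1,\dots,y_M,m$, together with $c$ or $v$ when present. A *word* $\omega$ is a finite sequence of group labels, of length $\ell(\omega)$. The array $\nabla_\omega F$ contains all partial derivatives of that type, and $\nabla_k$ abbreviates $\nabla_{y_k}$.

For a map $\Xi$ with output groups $a$ and coordinates $\Xi_{aj}$, the formula of Faà di Bruno gives
$$
\|\nabla_\omega(F\circ\Xi)\|_1\le\sum_{\{\omega^1,\dots,\omega^e\}}\ \sum_{a_1,\dots,a_e}\|(\nabla_{a_1}\cdots\nabla_{a_e}F)\circ\Xi\|_1\prod_{i=1}^e\max_j\|\nabla_{\omega^i}\Xi_{a_ij}\|_1,\tag{B.1}
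$$
where the first sum is over partitions of the positions of $\omega$.

We also use a summed form of (B.1). Give each input group a radius, and let $\rho_\omega$ be the product of the radii along $\omega$. Take suprema in (B.1) and sum with weights $\rho_\omega/\ell(\omega)!$. The result is bounded by the corresponding sum for $F$, in which group $a$ has radius
$$
\sum_{\omega\ne\emptyset}\frac{\rho_\omega}{\ell(\omega)!}\sup\max_j\|\nabla_\omega\Xi_{aj}\|_1 .\tag{B.2}
$$
We call this the *majorant rule*. In a truncated sum, only those derivatives that occur in (B.1) need to be kept.

Gaussian integration by parts shows that $\mathcal P_uF$ obeys the chain rule with $S(y)$ as an additional argument, where
$$
\nabla_S\mathcal P_uF=\tfrac12(1-u^2)\mathcal P_u\nabla_t^2F.\tag{B.3}
$$
This holds also for singular $S(y)$.

For the rest of this section, $y\in\mathcal Y_0$, $v\in V$ and $0\le c\le c^*:=\{2\log(8q/\alpha)\}^{1/2}$. Put
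$$
[F]_r=\sum_{\ell(\omega)=r}\sup\,(1+\|t\|)^{-r}\|\nabla_\omega F\|_1 .
$$
For an inner map, the supremum is also taken over its coordinates. Call $F$ *tame to order* $\bar r\le10K$ if $[F]_r\le K^{Cr}$ for $1\le r\le\bar r$. By (B.1), compositions of tame maps are tame, since there are at most $r^r\le K^{2r}$ partitions.

**Lemma 5.** *The conclusions of Lemma 1 hold, $|F(v;x)|\le5$, and $F(v;x)$ is tame to order $5K$.*

*Proof.* We first locate $Q$. The function $\Gamma_0(c)$ is a Gaussian measure of dilates of a box, so it is log-concave (Prékopa, 1973). The Gaussian coordinates have standard deviations $\hat\sigma_l$, so $\Gamma_0(c^*)\ge1-\alpha/4$. On the interval $\mathcal I$ where $(1-\alpha)/2\le\Gamma_0\le1-\alpha/2$, concavity gives
$$
\Gamma_0'(c)\ge\frac{1-\alpha}{2c^*}\log\frac{1-\alpha/4}{1-\alpha/2}\ge c_\alpha'K^{-1/2},\qquad c_\alpha'>0 .
$$
We claim that
$$
|\Gamma-\Gamma_0|+|\Gamma'-\Gamma_0'|\le C/K.\tag{B.4}
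$$
In version (R), this follows from Lemma 4 and the bound $\|U-\nabla H(m)t\|\le K^C\lambda^{-d/2}\|t\|^2$, together with (A.1).

In version (N), the heat equation gives
$$
\Gamma(c)-\Gamma_0(c)=\sum_iw_i\int_{\varepsilon^2}^{\sigma_i^2}\tfrac12E\,\Delta_th_{\sqrt\varsigma}(Z_y,c\hat\sigma)\,d\varsigma .
$$
Choose $\Sigma\succeq\tau^2I$ with $\|S(y)-\Sigma\|<2M^{-1/4}$. Interpolate between these covariances, and then move $\tau^2I$ into the smoothing variance. For $r=2,3$ and $Z'\sim N(0,\Sigma-\tau^2I)$, Lemma 4 yields
$$
\|E\nabla^rh_{\sqrt\varsigma}(Z_y,z)\|_1\le\|E\nabla^rh_{\sqrt{\varsigma+\tau^2}}(Z',z)\|_1+K^CM^{-1/4}\le CK^6 .
$$
Since $\hat\sigma_l\le3B$, the left side of (B.4) is at most $CBK^2\varepsilon^2K^6\le C/K$.

It follows that $\Gamma'\ge1/K$ on $\mathcal I$, and that $V$ lies in the interior of $\Gamma(\mathcal I)$. The implicit function theorem now proves Lemma 1.

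We turn to tameness. Each entry of $S$ satisfies $\sum_k\sup\|\nabla_kS_{jj'}\|_1\le4B$. The corresponding sum of second derivatives is at most 2, and higher derivatives vanish. Assumption 2 and $\hat\sigma_l\ge\varepsilon$ then show that $\hat\sigma$ is bounded by $K^C$ and tame to order $10K$. The map
$$
U=\int_0^1\nabla H(m-u\lambda^{-d/2}t)\,t\,du
$$
is also tame to that order, and hence so is $F^\circ$, by Lemma 4. Since $E(1+\|Z_y\|)^r\le K^{Cr}$ for $r\le10K$, equation (B.3) shows that $\Gamma$ is tame to order $5K$.

Choose $\Lambda=K^C\ge\max(K,8)$ with $[\Gamma]_r\le\Lambda^r$, and put $\varpi_r=\sum_{i=1}^r\Lambda^{-8i}[Q]_i/i!$. Differentiate $\Gamma(Q)=v$ and isolate $\Gamma'\nabla_\omega Q$. All other terms involve derivatives of $Q$ of lower order. The majorant rule gives
$$
\varpi_r\le\Lambda\Big\{\Lambda^{-8}+\sum_{(j,i)\ne(0,0),(1,0)}(\Lambda\varpi_{r-1})^j\Lambda^{-7i}\Big\}.
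$$
If $\varpi_{r-1}\le\Lambda^{-5}$, the right side is at most $7\Lambda^{-6}\le\Lambda^{-5}$. Induction from $\varpi_0=0$ gives $[Q]_r\le r!\Lambda^{8r}$. Thus $Q$ is tame to order $5K$, and so is $F=F^\circ(Q;\cdot)$. Finally, $|F|\le\sup|h^*|\le5$. □

### C. Proof of Proposition 1

Words now use only the labels $t,1,\dots,M,m$. Let $|\omega|$ count each $t$ once and every other label twice. Give $t$ radius $\rho$ and every other group radius $\rho^3$. Here $\rho=K^{-C_1}$, and $C_1=C_1(d,\beta)$ is fixed below.

Put $R=K^2B$ and $W_i(t)=\exp\{(i+1)\|t\|/R\}$. For scalar or array-valued $A$, define
$$
\|A\|_{i,r}=\sum_{|\omega|\le r}\frac{\rho_\omega}{\ell(\omega)!}\ \sup_{y\in\mathcal Y_i,\ t,\ m}\frac{\|\nabla_\omega A(x)\|_1}{W_i(t)},\qquad
\|A\|_{(i)}=\|A\|_{i,4(K-i)} .
$$
The norms $\|\cdot\|_{(i)}$ decrease with $i$. By Leibniz's rule, they are submultiplicative when one factor does not depend on $t$.

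**Lemma 6.** *For a suitable $C_1$ and all $r\le4K$, the following hold.*

(i) $\|\nabla_tA\|_{i,r-1}\le4K\rho^{-1}\|A\|_{i,r}$ *and* $\sum_a\|\nabla_aA\|_{i,r-2}\le4K\rho^{-3}\|A\|_{i,r}$, *where $a$ runs over all labels.*

(ii) $\|\mathcal P_uA\|_{i,r}\le C\|A\|_{i,r}$.

(iii) *Let $P_k$ be a tensor product of at most three of $y_k,\tilde y_k,t,\xi_k$, in which at most one factor is $t$ or $\xi_k$. Then $\|P_k:A(x^{k,u})\|_{i+1,r}\le K^C\|A\|_{i,r}$ for $u\in[0,1]$.*

(iv) *If $v=v(y,m)$ and $\|v-v_0\|_{(i)}\le\rho$, then $\|F(v;\cdot)\|_{(i)}+\|\partial_vF(v;\cdot)\|_{(i)}\le K^C$.*

*Proof.* Part (i) follows from the definition.

For (ii), the coordinates of $Z_y$ have variance at most $4B^2$, and $\log p\le K$. Hence $E\exp\{(K+1)\|Z_y\|/R\}\le C$, so the Gaussian average increases $W_i$ by at most a constant factor. The radius (B.2) of $S(y)$ is at most $5B\rho^3$.

Each derivative in $S$ uses at least one $y$-label, of weight two. By (B.3), it produces two $t$-labels, also of total weight two. The majorant rule and (i) therefore give
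$$
\|\mathcal P_uA\|_{i,r}\le C\sum_{2j\le r}\frac{(5B\rho^3)^j}{j!}\|\nabla_t^{2j}A\|_{i,r-2j}\le Ce^{80K^2B\rho}\|A\|_{i,r}.
$$
This proves (ii) if $\rho\le1/R$.

For (iii), let $y\in\mathcal Y_{i+1}$. The map $x\mapsto x^{k,u}$ increases $\max_l\|y_l\|$ by at most $4BK^2/M$. It changes $S$ by at most $CB^2/M$ and $t$ by at most one. It therefore maps $\mathcal Y_{i+1}$ into $\mathcal Y_i$, and changes $W_i$ by a bounded factor.

The map is linear, and its displacement depends on $y_k$ alone. The chain rule thus leaves all derivatives except $\nabla_k$ unchanged, and never increases $|\omega|$. By (A.1), each radius (B.2) is at most $1+1/K$ times the original radius. Words have length at most $4K$, so this costs at most $e^4$. Finally, the entries of $P_k$ and their derivatives are bounded by $K^C(1+\|t\|)\le K^{C}RW_0(t)$, and $W_0W_i=W_{i+1}$. Leibniz's rule proves (iii).

For (iv), note that $v$ takes values in $V$ and has radius at most $\rho$. Also $(1+\|t\|)^j\le(jR)^jW_0(t)$ for $j\ge1$. By Lemma 5 and the majorant rule, both norms are bounded by
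$$
5+\sum_{j\le4K}\rho^j(K^C\cdot5KR)^{j+1},
$$
where $C$ does not depend on $C_1$. We choose $C_1$ so that $\rho\le1/R$ and this series has ratio at most $1/2$. □

**Lemma 7.** *For $i<K$, $\|\mathcal RA\|_{(i+1)}\le K^CM^{-1/2}\|A\|_{(i)}$. Moreover, if $y\in\mathcal Y_{i+1}$ and $\sum_ky_k=0$, then*
$$
A=\Pi A+\mathcal RA+M^{-1/2}\sum_k\xi_k\cdot g_A(x^{(k)}).\tag{C.1}
$$

*Proof.* Write $g=g_A$. Gaussian integration by parts gives
$$
\frac{d}{du}\mathcal P_uA=t\cdot\mathcal P_u\nabla_tA-uS:\mathcal P_u\nabla_t^2A .
$$
Integrating over $[0,1]$ yields Stein's equation $A-\Pi A=t\cdot g-S:\nabla_tg$. When $\sum y_k=0$, we have $t=M^{-1/2}\sum\xi_k$. Equation (C.1) now follows from (3.1).

Define the differential operators
$$
\mathsf e_k=\nabla_k-\sum_la_l\nabla_l+\lambda^{-d/2}M^{-1/2}\nabla_m,\qquad\mathsf d_k=M^{-1/2}\nabla_t+\mathsf e_k .
$$
Then $\frac d{du}g(x^{k,u})=-\tilde y_k\cdot(\mathsf d_kg)(x^{k,u})$. Apply this formula first to $g$ and then to $\nabla_tg$. We obtain
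$$
\begin{aligned}
\mathcal RA={}&M^{-1/2}\sum_k\int_0^1\xi_k\otimes\tilde y_k:(\mathsf e_kg)(x^{k,u})\,du\\
&-M^{-1}\sum_k\int_0^1(1-u)\,\xi_k\otimes\tilde y_k\otimes\tilde y_k:(\mathsf d_k\nabla_tg)(x^{k,u})\,du\\
&+M^{-1}\sum_k(\xi_k\otimes\tilde y_k-y_k\otimes y_k):\nabla_tg(x).
\end{aligned}\tag{C.2}
$$
Let $r=4(K-i)$. Lemma 6(i) and (ii) give $\|g\|_{i,r-1}\le K^C\|A\|_{(i)}$. Lemma 6(i) controls the *sum* over all labels, and $Ma_l\le K^2$. Hence
$$
\sum_k\|\mathsf e_kg\|_{i,r-4}\le K^C\|A\|_{(i)},\qquad
\sum_k\|\mathsf d_k\nabla_tg\|_{i,r-4}\le K^CM^{1/2}\|A\|_{(i)} .
$$
By Lemma 6(iii), the first two lines of (C.2) have the required bound. For the last line, use Lemma 6(iii) with $u=0$, together with (A.1) and
$$
\xi_k\otimes\tilde y_k-y_k\otimes y_k=a_k\,y_k\otimes\tilde y_k+M^{1/2}a_k\,t\otimes\tilde y_k .\qquad\square
$$

*Proof of Proposition 1.* Lemma 6(iv) gives $\|A_0\|_{(0)}\le K^C$. Suppose that $v_0,\dots,v_i$ and $A_0,\dots,A_i$ have been constructed. Lemmas 6(ii) and 7 give
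$$
\|\mathcal RA_i\|_{(i+1)}+\|v_{i+1}-v_i\|_{(i+1)}\le K^CM^{-1/2}\|A_i\|_{(i)} .\tag{C.3}
$$
Provided that $v_i$ and $v_{i+1}$ are within $\rho$ of $v_0$ in this norm, Lemma 6(iv) applies to
$$
F(v_{i+1};\cdot)-F(v_i;\cdot)=(v_{i+1}-v_i)\int_0^1\partial_vF(v_i+u(v_{i+1}-v_i);\cdot)\,du .
$$
It gives $\|A_{i+1}\|_{(i+1)}\le K^CM^{-1/2}\|A_i\|_{(i)}$.

The constants do not depend on $i$ or $J$. Choose $J$ so large that this last factor is at most $1/K$, and that the right side of (C.3) is at most $\rho/2$ when $i=0$. Induction then gives
$$
\|A_i\|_{(i)}\le K^{C-i},\qquad\|v_{i+1}-v_i\|_{(i+1)}\le\tfrac12\rho K^{-i}.
$$
The increments sum to at most $\rho\le1/K$, which verifies the proviso at every step.

Since $\Pi F(v;\cdot)=v$, the recursion (3.2) gives $\Pi A_i=0$ for every $i$. By (C.1) and (3.2),
$$
F(v_{i+1};x)-A_{i+1}(x)=F(v_i;x)-A_i(x)+M^{-1/2}\sum_k\xi_k\cdot g_{A_i}(x^{(k)}).
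$$
Sum over $i<K$, and recall that $F(v_0;\cdot)-A_0=1-\alpha$.

Define $g^*=\sum_{i<K}g_{A_i}$ on the set $\{y\in\mathcal Y_{K-1},\ \|t\|<2B\}$, and $g^*=0$ elsewhere. This set contains $x^{(k)}$ for every $x$ allowed in the proposition. All the weights $W_i$ are bounded by $e$ on it. Hence $\|g^*\|_1\le K^C\le K^J$ and $|A_K(x)|\le eK^{C-K}\le K^{-K/2}$. □

### D. Proofs of Theorems 1 and 2 and the corollaries

The assertion about $\Gamma_0(\hat c)$ follows from Lemma 1 and Proposition 1.

For coverage, evaluate all functions at the data point and put $z=\hat c\hat\sigma$. On $\Omega$, we have $h^*(U,z)=F(v_K;x)$. Everywhere, $|h^*|\le5$. Proposition 1 gives
$$
\begin{aligned}
|Eh^*(U,z)-(1-\alpha)|\le{}&6P(\Omega^c)+K^{-K/2}+K^JM^{-1/2}\sum_kE\big(\|\xi_k\|\mathbb 1_{\Omega^c}\big)\\
&+M^{-1/2}\sum_k\big|E\{\xi_k\cdot g^*(x^{(k)})\}\big| .
\end{aligned}\tag{D.1}
$$
The $L^K$ norm of $\|\xi_k\|$ is at most $p^{1/K}B\le eB$. By Lemma 3 and the Cauchy–Schwarz inequality, the first line of (D.1) is at most $e^{-K}/2$.

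The point $x^{(k)}$ depends only on the other subsamples. These lie at distance at least $\lambda/N^2$ from each site of subsample $k$. Conditioning on them gives
$$
\big|E\{\xi_k\cdot g^*(x^{(k)})\}\big|\le K^JM^{1/2}\lambda^{d/2}a_k\,\psi(\lambda/N^2).
$$
Since $\sum a_k=1$, the second line of (D.1) is at most the second term of (4.1).

In version (R), the conditional coverage probability given the data equals $h_\varepsilon(U,z)=h^*(U,z)$. This proves Theorem 1.

In version (N), $U=t$, the vector $z$ depends only on $y$, and the coverage probability is $Eh_0(t,z)$. Use (A.4) and condition on $(\xi',y^\circ)$, which fixes $t'$ and $z$. The conditional expectation of $h_{\sqrt\varsigma}(t,z)$ is
$$
f(\varsigma)=h_{\sqrt{\tau^2+\varsigma}}(t',z).
$$
The heat equation and Lemma 4 give $|f^{(K+1)}|\le(CK^8)^{K+1}$ on $[0,\infty)$. The weights $w_i$ extrapolate polynomials of degree $K$ exactly. Taylor's formula therefore gives
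$$
\Big|f(0)-\sum_iw_if(\sigma_i^2)\Big|\le5(CK^{10}\varepsilon^2)^{K+1}\le e^{-K}/2 .
$$
Combining this with (D.1) proves Theorem 2. □

Corollary 1 follows by substitution in (4.1), since $e^{-K}\le\lambda^{-\log\lambda}$.

For Corollary 2, we use the inequality of McLeish (1975). If $X$ is centred, and its strong mixing coefficient with $\mathcal G$ is $\bar\alpha$, then
$$
\|E(X\mid\mathcal G)\|_{L^\nu}\le6\bar\alpha^{1/(2\nu)}\|X\|_{L^{2\nu}},\qquad\nu\ge1 .
$$
Here $\bar\alpha^{1/(2\nu)}$ is at most a constant times $\{\nu\log\lambda/(1+r)\}^{d/2}$. Assumption 1 thus holds with $D=O((\log\lambda)^{d/2})$, and Condition (C) holds for large $\lambda$. Taking $\nu=1$ gives $\psi(r)=O(p\lambda^{c_1/2}e^{-c_2r/2})$. Since $p\le e^K$ and $\lambda/K^{2J}\ge K^2$, the second term of (4.1) is eventually below $e^{-K}$. □

### E. Proof of Theorem 3

We perturb $P_0$ by a common shock, which cancels from all residuals. Jirak (2026, Proposition 2.10) uses such a shock for a different purpose.

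Let $\delta=\min\{c_0,\lambda^{d/2}\psi_0(\lambda)\}$, where $c_0\in(0,1)$ is fixed below. Under $P_1$, let $\mu=0$ and let every coordinate of $\mathbf X(\mathbf s_i)$ equal $W_i+(\delta/n)^{1/2}G$. Here $G$ is an independent standard normal variable.

For $r>0$, the conditional mean of this coordinate given $\mathcal F_i(r)$ is centred Gaussian. If $n_r$ sites are conditioned on, its variance is
$$
\frac\delta n\cdot\frac{n_r\delta/n}{1+n_r\delta/n}\le\frac{\delta^2}n .
$$
It vanishes for $r>\lambda-1$. Since $n=\lambda^d$, both $P_0$ and $P_1$ belong to $\mathscr P(\psi_0)$.

The likelihood ratio $dP_1/dP_0$ is the ratio of the $N(0,1+\delta)$ and $N(0,1)$ densities at $T$. Taylor expansion in the variance shows that it equals $1+\delta(T^2-1)/2+O(\delta^2)$ in $L^1(P_0)$. Efficiency and the Cauchy–Schwarz inequality give
$$
E_0\big[\mathbb 1\{0\in\mathcal C\}(T^2-1)\big]\to\int_{-z_\alpha}^{z_\alpha}(w^2-1)\phi(w)\,dw=-2z_\alpha\phi(z_\alpha).
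$$
Therefore
$$
P_1(0\in\mathcal C)-P_0(0\in\mathcal C)=-\delta\{z_\alpha\phi(z_\alpha)+o(1)+O(\delta)\}.
$$
For small $c_0$ and large $\lambda$, one of the two coverage errors is at least $\delta z_\alpha\phi(z_\alpha)/4$. This proves the lower bound.

It remains to check that $\mathcal C_{\mathrm R}$ is efficient. Under $P_0$, the discarded fraction tends to zero, so $t_1-T\to0$ in probability. All entries of $S(y)$ are equal. They tend to one in probability, by the calculation for $S(y^\circ)$ in Lemma 3. Also $\varepsilon\|\zeta\|=O_P(\varepsilon\sqrt K)\to0$. Hence $\Gamma_0(c)\to2\Phi(c)-1$ in probability. Since $\Gamma_0(\hat c)\to1-\alpha$, we obtain $\hat c\to z_\alpha$ in probability, and efficiency follows. □
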